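# Zero-Loss States Need Not Generalize under Strategic Usage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users choose among learning services in order to be classified positively, retraining with memory drives any finite, realizable pool of users to a zero-loss state, in which every service rejects every negative user (Shekhtman and Dean, 2024). We ask whether this guarantee extends to the population from which the pool was drawn. For one max-margin service it does, at the usual dimension-free rate up to a logarithm. For two services it fails. We construct a fixed population, separable with constant margin, on which for every large pool size $n$ one service is likely to classify the whole pool correctly while accepting 99% of the negative population. The cause is that users' choices carry information about one service's training set into the other's. We then determine the worst case up to a logarithmic factor. With $m\ge2$ services, dimension $d$ and radius-to-margin ratio $B$, the mass of negative users who obtain a score above a small $\varepsilon$ is of order $\min\{1,\frac mn\min\{d,B^2/\varepsilon\}\}$.

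## 1 INTRODUCTION

Services that use machine learning are trained on the people who have chosen them, and are then applied to people they have never met. When several services compete, each training set depends on the rivals' models, and therefore on the rivals' data. It is not an independent sample, even when the market as a whole is one.

Consider banks that screen banknotes. The holder of a note takes it to the bank that rates it most favorably, and each bank retrains on the notes it receives. Suppose that eventually no bank accepts any forgery in circulation. One would like to conclude that a new forgery from the same source will also be rejected.

Shekhtman and Dean (2024) formalized this interaction as *strategic usage*. They proved that, under realizability, retraining with memory reaches such a state on every finite pool. They left open how the pool relates to an underlying population. In low dimension, VC theory gives an answer. Their banknote experiment, however, uses an infinite-dimensional support vector machine (SVM), for which one would expect the margin to provide the guarantee.

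We show that the margin provides it for one service and not for two. With two services, max-margin retraining is inconsistent: on a fixed population, the error does not tend to zero as the pool grows. In our example a service never observes a negative user. From the positive users who leave its rival, it nevertheless learns where the negative users of the pool are located, and it accepts nearly all other negative users.

Section 2 reviews related work and Section 3 states the model. Our first contribution, in Sections 4.1 and 4.2, is the separation between one service and two. Our second, in Sections 4.3 and 4.4, is a nearly tight worst-case rate, together with its dependence on the retraining rule. Section 5 discusses limitations, and the appendix contains the full proofs.

## 2 RELATED WORK

**Usage Choices.** We work in the model of Shekhtman and Dean (2024), with their linear utility, hinge loss and minimum-norm update. Dean et al. (2022) and Su and Dean (2024) study users who choose services by accuracy. In that setting, Narang et al. (2026) show that a learner can overspecialize and have large population risk. Their learner performs poorly on a subpopulation that it does not serve, which a representative sample would reveal. Our service makes no error on the entire i.i.d. pool.

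**Generalization under Feedback.** Ben-Porat and Tennenholtz (2019) use uniform convergence to relate sample and population payoffs of competing predictors. Rodemann et al. (2026) prove generalization bounds for performative retraining in Euclidean space, assuming a strongly convex loss and a Wasserstein-Lipschitz response. Neither assumption holds here. Larsen et al. (2026) show that an adversary who inspects a sample and adds correctly labeled points can defeat several optimal learners. Our mechanism is related to overfitting in adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015). It needs no party who inspects the sample, because myopic users and ordinary SVM updates produce the dependence themselves.

**Margin Bounds.** On an i.i.d. sample, the hard-margin SVM has error $O(B^2/n)$. Hanneke and Kontorovich (2026) give the sharp high-probability form. Our single-service bound combines the Gaussian PAC-Bayes argument (Langford and Shawe-Taylor, 2002; McAllester, 2003) with a martingale, in the spirit of Seldin et al. (2012). Our multi-service upper bound composes two known approximations: Maurey's sampling argument (Pisier, 1981) and perceptron-style covering (Zhang, 2002). The compression property of the perceptron is also known (Graepel et al., 2000).

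## 3 PROBLEM SETTING

A population is a distribution $\mu$ over users $(x,y)$ with $y\in\{-1,+1\}$. The *pool* consists of $n\ge2$ independent draws from $\mu$. A feature map $\varphi$ takes values in a separable Hilbert space of dimension $d\le\infty$. A classifier $\theta$ gives $x$ the *score* $\langle\theta,\varphi(x)\rangle$, and accepts $x$ when this score is positive. There are $m$ services, whose initial classifiers $\theta_j^0$ are fixed before the pool is drawn. An *instance* consists of $\mu$, $\varphi$ and these classifiers.

**Assumption 1** ($B$-separability). There are $R$ and $\theta^*$ such that $\|\varphi(x)\|\le R$ and $y\langle\theta^*,\varphi(x)\rangle\ge1$ almost surely. Moreover, $R\|\theta^*\|\le B$ and $R\|\theta_j^0\|\le B$ for all $j$.

In particular $B\ge1$. Unless stated otherwise, $C$ and $c$ denote positive absolute constants.

### 3.1 Strategic Users

At each time $t\ge0$, user $i$ chooses usages $A_{ij}\ge0$ to maximize
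$$\sum_jA_{ij}\langle\theta_j^t,\varphi(x_i)\rangle-\frac1q\Big(\sum_jA_{ij}\Big)^q,\qquad q>1.$$
A user whose best score $s$ is at most zero uses no service. Otherwise she divides a total usage of $s^{1/(q-1)}$ among the services offering $s$. Our results hold however she divides it.

### 3.2 Retraining with Memory

Let $S_j^t$ be the users who have used service $j$ at some time in $\{0,\dots,t\}$. With nonzero memory, the service minimizes a hinge loss that puts positive weight on exactly these users. Say that $\theta$ *fits* a user if $y\langle\theta,\varphi(x)\rangle\ge1$. By Assumption 1, the minimizers are the classifiers that fit all of $S_j^t$, whatever the weights.

**Definition 1.** A *retraining rule* is a measurable map from $\theta_j^t$ and the labeled data $S_j^t$ to a classifier $\theta_j^{t+1}$ that fits $S_j^t$. It must keep $\theta_j^t$ if this classifier already fits. The *max-margin rule* otherwise returns the fitting classifier of minimum norm.

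Services use the max-margin rule unless we say otherwise. All their classifiers then satisfy $R\|\theta\|\le B$.

### 3.3 Terminal States and Population Error

A state is *zero-loss* if every service fits its current users and rejects every negative user in the pool. Shekhtman and Dean (2024) prove that such a state is reached in finite time. Indeed, in any other state some service is used by a user it has not seen, which can happen at most $nm$ times. In a zero-loss state every active user is positive and has best score at least $1$, so the classifiers never change again. We denote them by $\theta_j^\infty$.

**Definition 2.** For $\varepsilon\ge0$, let
$$F_\varepsilon=\mu\Big\{(x,y):\ y=-1,\ \max_j\langle\theta_j^\infty,\varphi(x)\rangle>\varepsilon\Big\}.$$

Thus $F_0$ is the probability that a new user is negative and finds a service that accepts her. The corresponding fraction of the pool is zero.

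## 4 THEORETICAL RESULTS

A zero-loss state does not give every service a margin on the pool. A negative user whom a service has never seen may be rejected with a score arbitrarily close to zero. The question is whether such users can be treated as held-out data.

### 4.1 Overfitting with Two Services

**Theorem 1.** For every $\eta\in(0,1)$ there is a $5$-separable instance with two services and $\mu\{y=-1\}>0$ that has the following property. For all sufficiently large $n$, with probability at least $1-\eta$:

1. the state at time $3$ is zero-loss;
2. service 2 classifies every user in the pool correctly;
3. service 2 accepts at least a $1-\eta$ fraction of the negative population, so that $F_0\ge(1-\eta)\mu\{y=-1\}$.

The instance does not depend on $n$. An SVM trained on the same pool in full would have error $O(1/n)$.

*Proof Sketch.* There is one negative class $N$ and there are four positive classes $Y,Z,P,Q$. Users in $N,Y,Z$ carry independent random tags. Service 1 first sees the negative users. It then gives slightly higher scores to $Y$ users whose tags are near theirs, so service 2 receives the $Y$ users far from every negative user in the pool. In the next step, service 2 attracts the $Z$ users near those $Y$ users. Training on them makes it accept the negative users with nearby tags. This includes most of the negative population and none of the negative pool. Classes $P$ and $Q$ make "near" refer to cells of mass about $1/n$, for every $n$. ∎

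### 4.2 Generalization with One Service

A single service also selects its own data, since it sees only the users it accepts. This selection alone does not cause overfitting.

**Theorem 2.** Consider a $B$-separable instance with $m=1$, and any retraining rule whose classifiers satisfy $R\|\theta\|\le B$. With probability at least $1-\delta$,
$$F_0\le C\,\frac{B^2\log n+\log(1/\delta)}n.$$

*Proof Sketch.* The service sees every user in the region it has ever accepted, and it extends this region without knowing the users outside. Counts in the region therefore satisfy a martingale inequality that does not depend on the number of steps. The terminal classifier has a margin on all pool users in the region, so a PAC-Bayes argument applies. ∎

If each of $m$ services saw every user it accepted, a union bound would give $F_0=O(mB^2\log n/n)$. The failure in Theorem 1 therefore comes from users choosing between services.

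### 4.3 Characterizing the Rate

We next determine how many negative users can be accepted, and with what scores. We use the convention $B^2/0=\infty$.

**Theorem 3.** For every $B$-separable instance and every $\varepsilon\in[0,1]$, with probability at least $1-\delta$,
$$F_\varepsilon\le C\,\frac mn\Big(\min\Big\{d,\frac{B^2}\varepsilon\Big\}\log n+\log\frac1\delta\Big).$$

*Proof Sketch.* The generic margin bound would give $B^2/\varepsilon^2$. An SVM also has dual coefficients of total size at most $B^2$. Using both facts, its scores can be approximated to within $\varepsilon/2$ by a combination of $O(B^2/\varepsilon)$ sample points. ∎

**Theorem 4.** Let $m\ge2$, $B\ge7$ and $0\le\varepsilon\le10^{-4}$. Suppose that
$$k:=\min\{d,\ B^2/\varepsilon,\ n/m\}\ge C\log n.$$
There is a $B$-separable instance in dimension at most $d$ on which $F_\varepsilon\ge c\,mk/n$ with probability at least $1-1/n$.

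*Proof Sketch.* We use the five-class construction with about $k/100$ tags. We run $\lfloor m/2\rfloor$ copies that share their tag coordinates, arranged so that they do not interfere. ∎

The two theorems match up to a factor $O(\log n)$ in this range. For $\varepsilon=0$ and constant $B$, adding a second service thus changes the worst case from $O(\log n/n)$ to order $\min\{1,d/n\}$, up to a logarithm.

These bounds also control the *negative usage* of the population,
$$A^-=\mathbb E_{(x,y)\sim\mu}\Big[\mathbf 1\{y=-1\}\big(\max_j\langle\theta_j^\infty,\varphi(x)\rangle\big)_+^{1/(q-1)}\Big].$$

**Corollary 5.** Fix $m\ge2$, $B\ge7$ and $q>1$, and allow constants to depend on them. If $q>2$, the supremum of $\mathbb E A^-$ over $B$-separable instances lies between $c\,n^{-1/(q-1)}$ and $C(\log n/n)^{1/(q-1)}$ for large $n$. If $q\le2$, it is $O(\log^2n/n)$. With one service, it is $O(\log n/n)$ for every $q$.

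Negative usage vanishes because linear utility is continuous at zero. Suppose instead that the utility of a score $s$ is $\mathbf 1\{s>0\}+s$. Users then choose the same services, and every accepted user has usage at least $1$. Under this utility, negative usage in Theorem 1 stays bounded away from zero.

### 4.4 Importance of the Retraining Rule

Every retraining rule reaches a zero-loss state on the pool, but different rules behave very differently on the population. When it must retrain, the *perceptron rule* starts from zero and repeatedly adds $y\varphi(x)/R^2$ for a remembered user who is not yet fitted.

**Proposition 6.**

(a) Under the perceptron rule, every $B$-separable instance satisfies $F_0\le Cm(B^2\log n+\log(1/\delta))/n$ with probability at least $1-\delta$.

(b) For every large $n$, there are a $7$-separable instance with two services and a rule with $R\|\theta\|\le14$ such that $F_{1/\sqrt n}\ge c$ with probability at least $1-1/n$.

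For $q=2$, part (b) gives negative usage $\Omega(n^{-1/2})$. By Theorem 2, a single service using the same rule has negative usage $O(\log n/n)$.

## 5 CONCLUSION & DISCUSSION

The finite-pool guarantee for strategic usage extends to a dimension-free population guarantee for one max-margin service, but not for two. Our upper bounds give two remedies. Services can retrain with the perceptron. Alternatively, they can freeze their terminal SVMs and then accept only scores above $1/2$. By Theorem 3 this restores the rate $O(mB^2\log n/n)$, and every active user in the pool is still accepted.

Our examples are worst-case constructions. They place the negative class very close to one service's decision boundary, as Theorem 3 shows they must. In Theorem 1 this class has a small, though fixed, mass. The kernel is designed for the purpose, and the whole classifier is penalized in the norm. We make no claim about the Gaussian kernel or an unpenalized intercept. It remains open whether the effect is significant on natural data, and whether the logarithm in Theorem 3 is needed.

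## A Missing Proofs

We use Poissonization twice. A Poisson process of intensity $n\mu$ has exactly $n$ points with probability at least $1/(3\sqrt n)$, and conditionally on this it is an i.i.d. pool. Hence every event $\mathcal E$ satisfies
$$\Pr_{\rm iid}(\mathcal E)\le3\sqrt n\,\Pr_{\rm Poisson}(\mathcal E).\tag{1}$$
In the upper bounds we rescale features and classifiers so that $R=1$. This changes no score.

### A.1 The Five-Class Construction

Let $\psi$ map a set of *tags* into a Hilbert space $\mathcal V$. Suppose that a unit vector $e_0$ satisfies $\langle e_0,\psi(\xi)\rangle=1$ for every tag $\xi$. For a finite nonempty set $S$ of tags, let $w_S$ be the minimum-norm vector with $\langle w_S,\psi(\xi)\rangle\ge1$ on $S$. Put $f_S(\xi)=\langle w_S,\psi(\xi)\rangle$. Call $S$ *flat* if $\langle w_S,e_0\rangle$ and all values of $f_S$ lie in $[0.99,1]$.

The feature space is $\mathcal V^2$. For $v\in\mathbb R^2$, write $v\otimes w=(v_1w,v_2w)$. The classes have vectors
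$$v_N=(\tfrac35,-\tfrac95),\quad v_Y=(1,1),\quad v_Z=(1,0),\quad v_P=(0,3),\quad v_Q=(\tfrac25,\tfrac45).$$
Only class $N$ is negative.

- A user of class $N$, $Y$ or $Z$ has a tag $\xi$ and features $v\otimes\psi(\xi)$.
- A user of class $P$ or $Q$ has a *threshold* $g\in[0.99,1)$ and features $v\otimes e_0/g$.

The classifier $\theta^*=(1,1)\otimes e_0$ fits every user. The initial classifiers are
$$\theta_1^0=(-1,-1)\otimes e_0,\qquad\theta_2^0=(-1,\tfrac16)\otimes e_0.$$

We also write $N,Y,Z$ for the sets of tags of these classes in the pool. Let $g_P,g_Q$ be the largest thresholds of classes $P,Q$ in the pool, and define
$$Y'=\{\xi\in Y:f_N(\xi)<g_P\},\qquad Z'=\{\xi\in Z:f_{Y'}(\xi)>g_Q\}.$$

**Lemma 7.** Suppose that:

1. classes $P,Q$ occur in the pool, and $N,Y',Z'$ are nonempty and flat;
2. $f_N\ne g_P$ everywhere on $Y$, and $f_{Y'}\ne g_Q$ everywhere on $Z$;
3. $f_{Z'}<g_P$ everywhere on $N$.

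Then the state at time 3 is zero-loss, and $\theta_2^3=(w_{Z'},\,g_Pe_0/3)$. This classifier accepts every positive user. It gives a negative user with tag $\xi$ the score
$$\tfrac35\big(f_{Z'}(\xi)-g_P\big).\tag{2}$$

*Proof.* We will show that each classifier at times $0,1,2$ has the form $a\otimes w$, with $a$ as in the table below. Here $w$ is $e_0$, a threshold times $e_0$, or $w_S$ for a flat set $S$. A user's score is then the entry $a\cdot v$ multiplied by a factor in $[0.99,1.02]$.

| | $a$ | $N$ | $Y$ | $Z$ | $P$ | $Q$ |
|---|---|---|---|---|---|---|
| $\theta_1^0$ | $(-1,-1)$ | $6/5$ | $-2$ | $-1$ | $-3$ | $-6/5$ |
| $\theta_2^0$ | $(-1,1/6)$ | $-9/10$ | $-5/6$ | $-1$ | $1/2$ | $-4/15$ |
| $\theta_1^1$ | $(-1/6,1/2)$ | $-1$ | $1/3$ | $-1/6$ | $3/2$ | $1/3$ |
| $\theta_2^1$ | $(0,1/3)$ | $-3/5$ | $1/3$ | $0$ | $1$ | $4/15$ |
| $\theta_1^2$ | $(1/2,1)$ | $-3/2$ | $3/2$ | $1/2$ | $3$ | $1$ |
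| $\theta_2^2$ | $(1/2,1/2)$ | $-3/5$ | $1$ | $1/2$ | $3/2$ | $3/5$ |
| $\theta_2^3$ | $(1,1/3)$ | $0$ | $4/3$ | $1$ | $1$ | $2/3$ |

In the last row the two blocks use different vectors $w$.

For users of a single class with label $y$ and tag set $S$, the max-margin classifier is $(yv/\|v\|^2)\otimes w_S$. For class $P$ or $Q$, replace $w_S$ by $g_Pe_0$ or $g_Qe_0$. If the max-margin classifier of a subset fits a larger set, it is also the max-margin classifier of that set.

*Time 0.* Class $N$ uses service 1, class $P$ uses service 2, and nobody else is active. Neither service fits its users. Hence
$$\theta_1^1=(-\tfrac16,\tfrac12)\otimes w_N,\qquad\theta_2^1=(0,\tfrac13)\otimes g_Pe_0.$$

*Time 1.* Classes $N,Z$ are inactive, and classes $P,Q$ use service 1. A $Y$ user compares $f_N(\xi)/3$ with $g_P/3$. She uses service 2 if $\xi\in Y'$, and service 1 otherwise. Service 1 does not fit $Q$, and service 2 does not fit $Y'$. The max-margin classifiers for $Q$ and for $Y'$ are
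$$\theta_1^2=(\tfrac12,1)\otimes g_Qe_0,\qquad\theta_2^2=(\tfrac12,\tfrac12)\otimes w_{Y'}.$$
By the table, the first also fits $N,Y,P$, and the second also fits $P$. They are therefore the retrained classifiers.

*Time 2.* Class $N$ is inactive, and classes $Y,P,Q$ use service 1. A $Z$ user compares $g_Q/2$ with $f_{Y'}(\xi)/2$. She uses service 2 if $\xi\in Z'$, and service 1 otherwise. Service 2 does not fit $Z'$, so it retrains on $P$, $Y'$ and $Z'$. The constraints from $Z'$ involve only the first block, and those from $P$ only the second. Their minimum-norm solution is $(w_{Z'},g_Pe_0/3)$. It gives $Y$ users a score of at least $1.32$, so it equals $\theta_2^3$. Formula (2) and the acceptance of all positive users follow.

*Time 3.* Every positive user in the pool has been seen by some service. Her best score is thus at least $1$, and any service she uses fits her. Service 1 fits all negative users in the pool. Service 2 rejects them by (2) and the third hypothesis. The state is zero-loss. ∎

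### A.2 A Fixed Population

Let the tags be infinite binary sequences, and write $\xi|l$ for the first $l$ bits of $\xi$. The *$l$-cell* of $\xi$ is the set of tags with this prefix. Take orthonormal vectors $b_u$ indexed by finite binary strings, and put
$$r_l=1000^{-l^2},\qquad\psi(\xi)=\sum_{l\ge0}\sqrt{r_l}\,b_{\xi|l},\qquad e_0=b_\emptyset,\qquad g_l=1-3r_{l+1}.$$
Note that $\sum_{l\ge0}r_l\le1.002$ and $\sum_{i\ge l}r_i\le2r_l$. The numbers $g_l$ increase from $g_0=0.997$.

**Lemma 8.** Every finite nonempty $S$ is flat. Moreover, $f_S(\xi)>g_l$ if $S$ meets the $l$-cell of $\xi$, and $f_S(\xi)<g_l$ otherwise.

*Proof.* The optimality conditions give $w_S=\sum_{\zeta\in S}\alpha_\zeta\psi(\zeta)$, where $\alpha_\zeta\ge0$ and $f_S(\zeta)=1$ whenever $\alpha_\zeta>0$. Let $\alpha(u)$ be the total weight of the tags with prefix $u$. Then
$$f_S(\xi)=\sum_{i\ge0}r_i\,\alpha(\xi|i).$$
Suppose that $\xi$ is outside the support of $\alpha$. Choose $\zeta$ in the support with the longest common prefix with $\xi$, and call its length $h$. Then
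$$1-f_S(\xi)=\sum_{i>h}r_i\,\alpha(\zeta|i)>0.\tag{3}$$
Since $f_S\ge1$ on $S$, the support is all of $S$, and $f_S\le1$ everywhere. The equation $f_S(\zeta)=1$ gives $1/1.002\le\alpha(\emptyset)\le1$. As $f_S\ge\alpha(\emptyset)=\langle w_S,e_0\rangle$, the set $S$ is flat.

Suppose that the strings $u0$ and $u1$, of length $l$, are prefixes of $\zeta,\zeta'\in S$. From $f_S(\zeta)=f_S(\zeta')$ we get
$$r_l\,\alpha(u0)\le\sum_{i\ge l}r_i\,\alpha(\zeta|i)=\sum_{i\ge l}r_i\,\alpha(\zeta'|i)\le2r_l\,\alpha(u1),$$
and the same holds with the two strings exchanged. Each therefore carries at least a third of $\alpha(u)$. If only one of them is a prefix of a tag in $S$, it carries all of $\alpha(u)$. By induction, $\alpha(\zeta|l)\ge0.99\cdot3^{-l}$ for every $\zeta\in S$.

For $\xi\notin S$, equation (3) now gives
$$0.99\cdot3^{-h-1}r_{h+1}\le1-f_S(\xi)\le2r_{h+1}.$$
If $h\ge l$, the right side is less than $3r_{l+1}$. If $h<l$, the left side is at least $0.99\cdot3^{-l}r_l$. This exceeds $3r_{l+1}$, because $r_l/r_{l+1}=1000^{2l+1}$. Finally, for $\xi\in S$ we have $f_S(\xi)=1>g_l$. ∎

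*Proof of Theorem 1.* Put $\beta=\eta^2/20$. Give classes $N,P,Q$ the masses $\beta^6,\beta^4,\beta^2$, and divide the rest equally between $Y$ and $Z$. Tags consist of independent fair bits. A user of class $P$ or $Q$ has threshold $g_\ell$, where $\Pr(\ell\ge l)=2^{-l}$ for $l\ge0$. All features have norm at most $3.01$. The vectors $\theta^*,\theta_1^0,\theta_2^0$ have norm at most $\sqrt2$, so the instance is $5$-separable.

For $0<z\le1$ we have $z/2\le\Pr(2^{-\ell}\le z)\le z$. Consider class $P$ or $Q$, with mass $\pi$, and let $L$ be its largest value of $\ell$ in the pool. For large $n$, with probability at least $1-2\beta$, the class occurs and
$$\frac{\beta}{n\pi}<2^{-L}\le\frac1{\beta n\pi}.$$
Indeed, the left inequality fails with probability at most $\beta$ by a union bound. The probability that no user meets the right inequality is at most $\exp(-1/(2\beta))\le\beta$.

Thus, with probability at least $1-4\beta-o(1)$,
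$$\frac1{\beta n}<2^{-L_Q}\le\frac1{\beta^3n}<2^{-L_P}\le\frac1{\beta^5n},$$
class $N$ has between $1$ and $2\beta^6n$ users, and classes $Y,Z$ have at least $n/4$ users each. Condition on any classes and thresholds with these properties. The tags remain independent and uniform, and $L_Q>L_P$.

Call a tag *good* if its $L_P$-cell misses $N$ and its $L_Q$-cell meets both $Y$ and $Z$. A fixed tag fails to be good with probability at most
$$2\beta+2\exp(-1/(4\beta))\le6\beta.$$
By Markov's inequality, the good tags have measure at least $1-\eta$, except with probability $6\beta/\eta$. Assume that they do.

By Lemma 8, $Y'$ consists of the tags in $Y$ whose $L_P$-cell misses $N$. Likewise, $Z'$ consists of the tags in $Z$ whose $L_Q$-cell meets $Y'$. The $L_Q$-cell of a good tag meets both sets, so they are nonempty. Since $L_Q>L_P$, no $L_P$-cell meets both $Z'$ and $N$. Lemma 8 now gives all three hypotheses of Lemma 7. It also gives $f_{Z'}(\xi)>g_P$ for every good $\xi$, so by (2) service 2 accepts every negative user with a good tag.

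The total failure probability is at most $4\beta+6\beta/\eta+o(1)$, which is less than $\eta$ for large $n$. ∎

### A.3 One Service

*Proof of Theorem 2.* First let the pool be a Poisson process $\Pi$ of intensity $n\mu$, and write $\Pi(E)$ for its number of points in $E$. Let $U_t$ be the set of pairs $(x,y)$ accepted by at least one of $\theta^0,\dots,\theta^t$, with $U_{-1}=\emptyset$. By time $t$, the service has seen exactly the points of $\Pi$ in $U_t$.

The set $U_t$ is determined by the observations through time $t-1$. A Poisson process is independent on disjoint sets. By induction, given those observations, $\Pi$ outside $U_{t-1}$ is still Poisson with intensity $n\mu$.

Put $\kappa=1-\exp(-1)$. A Poisson variable $X$ of mean $\nu$ satisfies $\mathbb E\exp(\kappa\nu-X)=1$. For each fixed measurable $E$, the process
$$W_t(E)=\exp\big(\kappa n\,\mu(E\cap U_t)-\Pi(E\cap U_t)\big)$$
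is therefore a martingale of mean one. The sets $U_t$ eventually equal a set $U$. By Fatou's lemma, the limit $W(E)$ has mean at most one.

Fix an orthonormal basis and put $\sigma^2=1/(8\log n)$. Let $\gamma_\theta$ be the law of a sequence $\omega$ with independent coordinates $\mathcal N(\theta_i,\sigma^2)$. In infinite dimension, define $\langle\omega,\varphi(x)\rangle$ as the upper limit of its partial sums. Under $\gamma_\theta$ it is Gaussian, with mean $\langle\theta,\varphi(x)\rangle$ and variance at most $\sigma^2$. Also, $\mathrm{KL}(\gamma_\theta\|\gamma_0)=4\|\theta\|^2\log n$. Define
$$E_\omega=\{(x,-1):\langle\omega,\varphi(x)\rangle>-\tfrac12\}.$$

By Fubini's theorem, Markov's inequality and (1), an i.i.d. pool satisfies $\int W(E_\omega)\,d\gamma_0\le3\sqrt n/\delta$ with probability at least $1-\delta$. On this event, apply the Donsker–Varadhan inequality
$$\int H\,d\gamma_\theta\le\mathrm{KL}(\gamma_\theta\|\gamma_0)+\log\int\exp(H)\,d\gamma_0$$
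to the bounded function $H(\omega)=\log W(E_\omega)$ and to $\theta=\theta^\infty$. We obtain
$$\kappa n\int\mu(E_\omega\cap U)\,d\gamma_\theta\le\int\Pi(E_\omega\cap U)\,d\gamma_\theta+4B^2\log n+\log\frac{3\sqrt n}\delta.$$

Every negative pool user in $U$ has terminal score at most $-1$. She lies in $E_\omega$ with probability at most $\exp(-1/(8\sigma^2))=1/n$, so the integral on the right is at most $1$. Every negative member of the population with positive terminal score belongs to $U$, and lies in $E_\omega$ with probability at least $1/2$. The left side is thus at least $\kappa nF_0/2$, which proves the theorem. ∎

### A.4 The Upper Bound for Several Services

**Lemma 9.** Let $0<\varepsilon\le1$ and $s=\lceil2B^2/\varepsilon\rceil$. For every multiset $T$ of $2n$ users from a $B$-separable instance, there is a family $\mathcal W(T)$ of at most $(4n+1)^{2s}$ vectors with the following property. If $\theta$ is the max-margin classifier of a subset of $T$, then some $w\in\mathcal W(T)$ satisfies $|\langle w-\theta,\varphi(x)\rangle|<\varepsilon/2$ on all of $T$.

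*Proof.* Let $\mathcal W(T)$ consist of the vectors
$$\frac{B^2}s\sum_{i=1}^sz_i+\frac\varepsilon2\sum_{i=1}^sz_i',\qquad z_i,z_i'\in\{0\}\cup\{\pm\varphi(x):(x,y)\in T\}.$$
The optimality conditions give $\theta=\sum_i\alpha_iy_i\varphi(x_i)$ with $\alpha_i\ge0$ and $\sum_i\alpha_i=\|\theta\|^2\le B^2$. Thus $\theta/B^2$ is the mean of a random vector taking values among the allowed $z_i$. Averaging $s$ independent copies shows that some $w=\frac{B^2}s\sum_iz_i$ has $\|w-\theta\|^2\le B^4/s$.

While some user in $T$ has $|\langle w-\theta,\varphi(x)\rangle|\ge\varepsilon/2$, add $\pm\frac\varepsilon2\varphi(x)$ to $w$, with the sign opposite to that inner product. Each step reduces $\|w-\theta\|^2$ by at least $\varepsilon^2/4$. There are therefore at most $4B^4/(s\varepsilon^2)\le s$ steps, and the final vector belongs to $\mathcal W(T)$. ∎

*Proof of Theorem 3.* We may assume $m\le n$, since otherwise the bound is trivial. Each terminal classifier rejects every negative user in the pool. We bound its contribution to $F_\varepsilon$ uniformly and multiply by $m$.

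For the bound involving $d$, we use the theorem of Blumer et al. (1989). In a well-behaved family of VC dimension at most $d$, with probability at least $1-\delta$, every set that misses $n$ i.i.d. points has measure at most $C(d\log n+\log(1/\delta))/n$. This applies to the sets $\{(x,-1):\langle\theta,\varphi(x)\rangle>0\}$.

For the other bound, let $\varepsilon>0$ and $a\ge8/n$. Call $\theta$ *bad* if it rejects all negative users in the pool while $\mu\{y=-1,\ \langle\theta,\varphi(x)\rangle>\varepsilon\}\ge a$. Some initial classifier is bad with probability at most $m\exp(-na)$. Every other terminal classifier is the max-margin classifier of a subset of the pool.

Suppose that such a classifier $\theta$ is bad. Draw an independent second sample of size $n$, and let $T$ be the two samples together. By Chebyshev's inequality, with probability at least $1/2$ the second sample contains at least $na/2$ negative users with score above $\varepsilon$. By Lemma 9, there is then $w\in\mathcal W(T)$ such that
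$$\{(x,-1):\langle w,\varphi(x)\rangle>\varepsilon/2\}$$
contains at least $na/2$ users of $T$, none of them from the pool.

Exchange the $i$th users of the two samples with probability $1/2$, independently for each $i$. This preserves the joint distribution and the family $\mathcal W(T)$. For each $w$, the event just described has probability at most $2^{-na/2}$ under these exchanges. A bad terminal classifier therefore exists with probability at most
$$m\exp(-na)+2(4n+1)^{2s}\,2^{-na/2}.$$
This is at most $\delta$ for $a=C(s\log n+\log(1/\delta))/n$. ∎

### A.5 The Matching Lower Bound

*Proof of Theorem 4.* If $\varepsilon=0$, replace it by a positive value small enough to leave $k$ unchanged. This is allowed because $F_0\ge F_\varepsilon$. Put $K=\lfloor k/100\rfloor$, $G=\lfloor m/2\rfloor$ and $\lambda^2=4K\varepsilon$.

*One copy.* Take tags $1,\dots,K$, orthonormal vectors $e_0,\dots,e_K$, and $\psi(\xi)=e_0+\lambda e_\xi$. All thresholds equal $g=1-2\varepsilon$. The optimality conditions give
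$$w_S=\frac{\sum_{\xi\in S}\psi(\xi)}{|S|+\lambda^2}.$$
Thus $f_S=1$ on $S$, while outside $S$,
$$f_S=\langle w_S,e_0\rangle=\frac{|S|}{|S|+\lambda^2}\le\frac1{1+4\varepsilon}<g.$$
It follows that $Y'=Y\setminus N$ and $Z'=(Y\cap Z)\setminus N$. Every set of at least $K/20$ tags is flat, since $1/(1+80\varepsilon)>0.99$.

Lemma 7 therefore applies whenever classes $P,Q$ occur and $|N|,|Z'|\ge K/20$. In that case (2) gives every negative user with a tag in $Z'$ the score $6\varepsilon/5>\varepsilon$.

*Embedding $G$ copies.* By Hoeffding's inequality for random sign vectors, there are unit vectors $z_1,\dots,z_G$ in dimension $O(\log n)$ with $|\langle z_h,z_{h'}\rangle|\le0.01$ for $h\ne h'$. Take this space orthogonal to $e_1,\dots,e_K$, and add a unit vector $u$ orthogonal to both. Put $\rho_1=0.4$ and $\rho_2=0.5$. In block $i\in\{1,2\}$ of copy $h$, keep $e_1,\dots,e_K$ and replace $e_0$ by
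$$u_{h,i}=\sqrt{\rho_i}\,u+\sqrt{1-\rho_i}\,z_h.$$
This embeds each copy, with its two initial classifiers, isometrically. If $m$ is odd, the remaining service starts at zero and is never used. The dimension is $2K+O(\log n)$, which is at most $d$ when $C$ is large.

The vector $\theta^*=(u/\sqrt{\rho_1},\,u/\sqrt{\rho_2})$ fits all copies and has squared norm $4.5$. Since $\lambda^2\le0.04B^2$, we have $R^2\le\max\{9.1,\ 3.6+0.144B^2\}$. Hence $4.5R^2\le B^2$ for $B\ge7$. The initial classifiers have smaller norm than $\theta^*$, so the instance is $B$-separable.

*The population.* Give mass $1/n$ to each combination of a copy, a class among $N,Y,Z$, and a tag. This uses mass $3GK/n\le0.015$. Divide the rest equally among the $2G$ points of classes $P,Q$.

In a Poisson pool, each of those $2G$ points has expected count at least $K$. Independently across tags, a tag belongs to $N$ with probability $1-\exp(-1)$, and to $Z'$ with probability $\exp(-1)(1-\exp(-1))^2>1/7$. By Hoeffding's inequality and (1), all copies satisfy the conditions above, except with probability at most $12G\sqrt n\exp(-cK)$. This is at most $1/n$ when $C$ is large. Assume that they all do.

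*The copies do not interfere.* Consider a classifier of one copy from the table in Lemma 7, with row vector $a$. Its score on a user of another copy, with class vector $v$, is
$$\kappa_1a_1v_1+\kappa_2a_2v_2,\qquad\kappa_1\in[0.38,0.42],\quad\kappa_2\in[0.48,0.52].\tag{4}$$
To see this, note that $\langle u_{h,i},u_{h',i}\rangle$ is within $0.01$ of $\rho_i$, and is multiplied by $\langle w,e_0\rangle\in[0.99,1]$. For a tagged user, the tag coordinates add a number in $[0,0.01]$. For any other user, the product is divided by $g$.

We claim that (4) is at most $0.6\max\{a\cdot v,0\}$. This is immediate unless $a_1v_1$ and $a_2v_2$ have opposite signs. The pairs $(a_1v_1,a_2v_2)$ with opposite signs are
$$(-\tfrac35,\tfrac95),\ (-1,\tfrac16),\ (-\tfrac25,\tfrac2{15}),\ (-\tfrac16,\tfrac12),\ (-\tfrac1{15},\tfrac25),\ (\tfrac3{10},-\tfrac95),\ (\tfrac3{10},-\tfrac9{10}),\ (\tfrac35,-\tfrac35).$$
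For the last pair, (4) is negative because $\kappa_1<\kappa_2$. In any other pair, write the positive term as $p_+$ and the negative term as $-p_-$. Then (4) is at most $0.52p_+-0.38p_-$. Either $p_-\ge3p_+$, and this is negative, or $p_+\ge3p_-$, and it is at most $0.6(p_+-p_-)$. The claim follows.

At times $0,1,2$, a service from another copy therefore either rejects a user or offers her less than the corresponding service of her own copy. By induction, each copy follows Lemma 7 through the update that produces $\theta_2^3$.

From time 3 on, every positive user in the pool has best score at least $1$, so she causes no retraining. The second service of each copy rejects all negative users in the pool: its own by Lemma 7, and the others by the claim. These services never retrain again. Hence
$$F_\varepsilon\ge\frac{GK}{20n}\ge\frac{c\,mk}n.\qquad∎$$

### A.6 Usage and Other Retraining Rules

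*Proof of Corollary 5.* Put $a=1/(q-1)$. All scores are at most $B$, so
$$A^-=\int_0^Ba\,\varepsilon^{a-1}F_\varepsilon\,d\varepsilon.$$
Theorem 3 with $\delta=1/n$, together with monotonicity in $\varepsilon$, gives $\mathbb EF_\varepsilon\le\min\{1,\ C\log n/(n\varepsilon)\}$ on $(0,B]$. Splitting the integral at $\log n/n$ gives both upper bounds. For the lower bound, apply Theorem 4 with $d=n$ and $\varepsilon=1/n$. Then $k=n/m$, so $A^-\ge n^{-a}F_{1/n}\ge cn^{-a}$ with probability at least $1-1/n$. For one service, use $A^-\le B^aF_0$ and Theorem 2. ∎

*Proof of Proposition 6.* (a) After $s$ perceptron steps, $\|\theta\|^2\le3s$ and $\langle\theta,\theta^*\rangle\ge s$. Hence $s\le3B^2$. Given a multiset $T$ of $2n$ users, every output on a subset of $T$ thus belongs to a family of at most $(4n+1)^{3B^2}$ vectors that depends only on $T$. Repeat the two-sample argument of Theorem 3 with this family and $\varepsilon=0$.

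(b) Take the instance of Theorem 4 with $m=2$, $B=7$, $d=n$ and $\varepsilon=1/n$. When retraining is needed, the rule computes the max-margin classifier. If the memory contains no negative user, it then adds
$$\Big(K^{-1/2}\sum_{\xi\in D}e_\xi,\ 0\Big),$$
where $D$ is the set of tags of the remembered $Z$ users. This vector has norm at most $1$ and lowers no positive user's score. The result therefore fits the memory and satisfies $R\|\theta\|\le14$.

On the event used in Theorem 4, service 1 remembers negative users from time 0, and service 2 first sees $Z$ users at time 2. So only $\theta_2^3$ changes, with $D=Z'$. The negative users of the pool have tags outside $Z'$, so their scores are unchanged and time 3 is still zero-loss. A negative user with a tag in $Z'$ gains $\frac35\lambda/\sqrt K=\frac6{5\sqrt n}$ on a score that was already positive. These users have mass at least $K/(20n)\ge c$. ∎
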